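# Sharp Bounds on Query Alternations in Learning DFA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic finite automata with $n$ states can be learned in polynomial time with $O(n/\log n)$ alternations between membership and equivalence queries. Balcázar, Díaz, Gavaldà and Watanabe proved a lower bound of order $n/\log^2 n$. We close this gap and determine the leading constant. With a budget of $Q$ queries, where $n^{2+\Omega(1)}\le Q\le 2^{o(n)}$, the optimal number of alternations is $(2+o(1))\,n/\log(Q/n^2)$. The lower bound holds for randomized learners whose hypotheses are nondeterministic automata of nearly exponential size, and the upper bound is attained by a deterministic learner whose hypotheses have at most $n$ states. We also show that the optimal number of equivalence queries is $(1+o(1))\,n/\log(Q/n^2)$, that learning from equivalence queries alone takes $2^{\Theta(n\log n)}$ queries, and that the alternation lower bound carries over to rounds of parallel queries.

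## 1. Introduction

In Angluin's model, a learner identifies an unknown language by putting two kinds of questions to a teacher. A membership query asks for the label of a word. An equivalence query proposes a hypothesis and receives a counterexample if the hypothesis is wrong. For deterministic finite automata (dfa), efficient learning depends on having both kinds.

**Proposition 1.1.** [1, 2, 3] Dfa are learnable in polynomial time from the two kinds of queries together, but from neither kind alone.

Balcázar, Díaz, Gavaldà and Watanabe [4] (see also [5, 6]) asked how finely the two kinds must be interleaved. For targets with $n$ states they obtained the following.

**Proposition 1.2.** [4]
(1) No deterministic polynomial time learner for dfa makes $o(n/\log^2 n)$ alternations between the two kinds of queries.
(2) For deterministic polynomial time learners, the optimal number of equivalence queries has order $n/\log n$. In particular, $O(n/\log n)$ alternations suffice.
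(3) With polynomially many processors, the optimal parallel time has order $n/\log n$.

Bshouty, Goldman, Hancock and Matar [8] studied the number of equivalence queries for several classes, including dfa. Kruger, Garhewal and Vaandrager [11] gave more recent lower bounds on the total number of queries and analyzed learners with lookahead. To our knowledge, the bound in (1) has not been improved, and the leading constant in (2) has not been determined.

Our main result, Theorem 3.1, settles the number of alternations. With $Q$ queries, the optimum is
$$(2+o(1))\,\frac{n}{\log (Q/n^2)}.$$
For $Q=n^c$ with $c>2$, this is $\left(\frac{2}{c-2}+o(1)\right)n/\log n$. The lower bound also covers more learners than (1). They may be randomized, and their hypotheses may be nondeterministic automata with $2^{\delta m/\log Q}$ states, where $m$ is the length bound and $\delta>0$ is a constant. Some such size limit is needed: if the exponent is multiplied by $O(\log n)$, one can learn with no alternation at all.

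We keep the outline of the proof of (1). The target has many stages, and each stage combines a password, which resists membership queries, with an automaton of Angluin [3], which resists equivalence queries. In [4] every stage has its own copy of Angluin's automaton. A copy needs order $\log^2Q$ states, which explains the missing logarithm. Here all stages share one automaton that interprets its input as a program. A stage stores only its password and a few pointers into the shared part, and Angluin's equality tests are carried out by the counterexample itself. Almost all states can then be spent on passwords.

Second, we find the leading constant in the trade-off between the two kinds of queries. The optimal number of equivalence queries is $(1+o(1))\,n/\log(Q/n^2)$, even if hypotheses are unrestricted. The factor $n^2$ has the same origin as in the bounds of Vasilevskii [14] and Chow [9] for conformance testing: a test must choose both where to look and which suffix to apply.

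Finally, we show that a randomized learner asking $p$ queries per round needs at least $(2-o(1))\,n/\log(p/n)$ rounds. None of our lower bounds depends on computation time or on an unproved assumption.

## 2. Preliminaries

The alphabet is $\Sigma=\{0,1\}$, the empty word is $\lambda$, and $[k]=\{1,\dots,k\}$. Logarithms are to base 2. For a language $L$, we write $L(x)=1$ if $x\in L$ and $L(x)=0$ otherwise. Dfa are complete. An nfa is a nondeterministic finite automaton without $\lambda$-moves.

### The learning model

We use bounded learning, as in [4]. The learner receives $n$ and a length bound $m$, and the target is a dfa with at most $n$ states. Membership queries are always answered correctly. An equivalence query is answered by a counterexample of length at most $m$ if one exists, and by "yes" otherwise. A *teacher* is a rule for choosing counterexamples. The teachers in our lower bounds choose according to the target and the current query only.

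A learner may be randomized. For every target and teacher, it must output with probability at least $1/2$ an automaton that agrees with the target on $\Sigma^{\le m}$. It is a *$(Q,H)$-learner* on input $(n,m)$ if it always asks at most $Q$ queries and its equivalence queries are nfa with at most $H$ states. We allow $H=\infty$, and we never restrict the size of the final output. An *(Equ)-learner* asks no membership queries.

An *alternation* is a pair of consecutive queries of different kinds. We write $\#alt$ and $\#equ$ for the largest numbers of alternations and equivalence queries on input $(n,m)$, over all targets, teachers and coin tosses. Throughout,
$$\ell=\log(Q/n^2).$$

### A fact about the cube

We need a weak form of Kleitman's diameter theorem [10]. We derive it from McDiarmid's inequality [12]: if $\varphi:\{0,1\}^D\to\mathbb R$ changes by at most 1 when one bit is flipped, and has mean $\mu$ under the uniform distribution, then for $t\ge0$ each of $\Pr[\varphi\ge\mu+t]$ and $\Pr[\varphi\le\mu-t]$ is at most $e^{-2t^2/D}$.

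**Fact 1.** Let $0<\gamma<1$. If $\mathcal F\subseteq\{0,1\}^D$ has density at least $e^{-\gamma^2D/2}$, then two members of $\mathcal F$ agree in at most $\gamma D$ positions.

*Proof.* Let $\varphi$ be the Hamming distance to $\mathcal F$. It vanishes on $\mathcal F$, so $e^{-\gamma^2D/2}\le e^{-2\mu^2/D}$ and $\mu\le\gamma D/2$. Let $\Delta$ be the minimum of $\varphi$ over the bitwise complements of members of $\mathcal F$. These complements have the same density as $\mathcal F$, so the upper tail bound gives $\Delta\le\mu+\gamma D/2\le\gamma D$. The distance from $f$ to the complement of $f'$ is the number of positions in which $f$ and $f'$ agree. □

## 3. The Number of Query Alternations

**Theorem 3.1.** For every $\varepsilon\in(0,1]$ and $b\ge2$ there is $\delta>0$ such that the following holds for all sufficiently large $n$ and all integers $Q,m$ with
$$n^{2+\varepsilon}\le Q\le 2^{\delta n},\qquad \max\{n,\log^2Q\}\le m\le n^b. \tag{1}$$

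(a) Every $(Q,\,2^{\delta m/\log Q})$-learner has $\#alt\ge(2-\varepsilon)\,n/\ell$.

(b) Some deterministic $(Q,n)$-learner, whose hypotheses are dfa and whose running time is polynomial in $Q$ and $m$, has $\#alt\le(2+\varepsilon)\,n/\ell$.

We prove (a) in this section. Part (b) is contained in Corollary 4.3.

### The targets

Fix positive integers $r,h,g,k,d,A,B$ with $d\ge2$, $B\ge8$ and $A\le B$. Put
$$X=[A]^{d-1}\times[B],\qquad K=|X|=A^{d-1}B,$$
$$\rho=\lfloor\log r\rfloor+1,\qquad \tau=\lfloor\log (kd)\rfloor+1,\qquad \Lambda=3+\rho+h+\tau+g+4B.$$
There are $r$ *stages*, and stage $j$ has two *secrets*:

- a *password* $\pi_j=(w_j,\kappa_j)\in\Sigma^h\times\Sigma^g$;
- a *pointer vector* $\sigma_j\in X^k$, which we also read as a list $\sigma_j(1),\dots,\sigma_j(kd)$ of numbers in $[B]$.

The target simulates a register with values in $V=\Sigma^3$. We name five distinct values $\mathsf{ok},\mathsf{no},\mathsf{go},\mathsf{bit}_0,\mathsf{bit}_1$. A *command* has a guard $z\in V$, a stage $j\in[r]$, a proposed password $(w,\kappa)$, an index $t\in[kd]$ and a table $F:[B]\to V$. It is the following word of length $\Lambda$, in which $j$ and $t$ are written with $\rho$ and $\tau$ bits:
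$$z\;\;j\;\;w\;\;t\;\;\kappa\;\;F(1)\,0\;F(2)\,0\cdots F(B-1)\,0\;F(B)\,1 .$$
The bit after each table entry is its *flag*. When the password is right, the command means "if the register holds $z$, replace it by $F(\sigma_j(t))$".

The target dfa has the following states. Every transition not described leads to a rejecting sink.

1. *Guard states* $(y,x)$ with $y\in V$ and $x\in\Sigma^{\le2}$. From the *boundary state* $(y,\lambda)$, the automaton reads three bits $z$. It then enters part 2 if $z\ne y$, and part 3 if $z=y$. The state $(\mathsf{ok},\lambda)$ is initial and is the only accepting state. There are 56 guard states.
2. *Idle states* remember $y$, ignore $\Lambda-3$ bits, and return to $(y,\lambda)$. There are at most $8\Lambda$ of them.
3. A tree of $2^\rho-1\le2r$ states reads $j\in[r]$ and moves to the *entry state* of stage $j$.
4. Stage $j$ has at most $h+2kd$ *private states*. A chain of $h$ states, beginning with the entry state, checks that the next bits spell $w_j$. A tree of $2^\tau-1$ states then reads $t\in[kd]$ and moves to the key state $\langle\sigma_j(t),\kappa_j\rangle$.
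5. *Key states* $\langle v,x\rangle$ have $v\in[B]$ and $1\le|x|\le g$. They check that the next bits spell $x$, deleting one bit of $x$ at each step, and then move to counter $4(v-1)$. There are at most $2^{g+1}B$ of them, shared by all stages.
6. *Counters* $1,\dots,4(B-1)$ ignore a bit and decrease by one. Counter 0 is the root of a tree of 7 states that reads a value $y\in V$. Four more states for each $y$ then read a flag, move to $(y,\lambda)$ if it is 1, and otherwise ignore three bits and read the next flag. This part has $4B+35$ states.

The total number of states is at most
$$N=r(h+2kd+2)+2^{g+1}B+9\Lambda+100. \tag{2}$$

**Fact 2.**
(1) Suppose a command is read from $(y,\lambda)$. If $z\ne y$, the run ends in $(y,\lambda)$. If $z=y$, it ends in $(F(\sigma_j(t)),\lambda)$ when $(w,\kappa)=\pi_j$, and in the sink otherwise.
(2) Only transitions leaving private states of stage $j$ depend on the secrets of stage $j$.
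(3) Suppose the run on an arbitrary word reaches the entry state of stage $j$. If fewer than $h+\tau+g$ bits remain, the word is rejected. Otherwise the next $h+\tau+g$ bits contain a proposed password, and the word is rejected if this differs from $\pi_j$.
(4) Two targets that differ only in $\sigma_j$ disagree on a word of length $\Lambda$.

*Proof.* Parts (1)–(3) follow from the description. For (4), take an index $t$ where the two vectors differ. Use the command with guard $\mathsf{ok}$, stage $j$, password $\pi_j$, index $t$, and a table that sends one of the two pointers to $\mathsf{ok}$ and the other to $\mathsf{no}$. □

### Uninformative counterexamples

The next lemma provides an approximate fingerprint in the sense of Angluin [3]. The splicing argument at the end of its proof is hers. What is new is that the equality tests need no states of their own.

**Lemma 3.2.** Let $0<\gamma<1$, and let $M$ be an nfa with at most $2^{\gamma^2K/4}$ states. For every stage $j$ and password $\pi$ there is a word $u(M,j,\pi)$ of length $3kdA^{d-1}\Lambda$ with the following property. Among targets with $\pi_j=\pi$, the label of this word depends only on $\sigma_j$, and $M$ labels it correctly for at most a $\gamma^k$ fraction of all $\sigma_j\in X^k$.

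*Proof.* All commands below have stage $j$ and password $\pi$. Write $\sigma_j=(\xi_1,\dots,\xi_k)$ with $\xi_i\in X$.

**Claim.** Let $i\in[k]$, $z\in V\setminus\{\mathsf{go}\}$ and $G:X\to V\setminus\{z,\mathsf{go}\}$. There is a sequence $W(i,z,G)$ of $dA^{d-1}$ commands, independent of $\sigma_j$, that changes the register value $z$ to $G(\xi_i)$ and preserves every value outside $\{z,\mathsf{go}\}$.

*Proof.* Concatenate one block of $d$ commands for each $v\in[A]^{d-1}$. The $e$th command of the block has index $(i-1)d+e$, so it consults coordinate $e$ of $\xi_i$. Its guard is $z$ if $e=1$, and $\mathsf{go}$ otherwise. For $e<d$, its table sends $v_e$ to $\mathsf{go}$ and every other number to $z$. For $e=d$, its table is $G(v,\cdot)$.

A value outside $\{z,\mathsf{go}\}$ matches no guard and is preserved. Suppose a block starts with value $z$. If $v$ differs from the first $d-1$ coordinates of $\xi_i$, the first mismatch sets the register to $z$, and the rest of the block is ignored. Otherwise the block ends with value $G(\xi_i)$, which all later blocks preserve. □ Claim

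For $f_i:X\to\{0,1\}$, define
$$\mathrm{Load}_i(f_i)=W(i,\mathsf{ok},\,x\mapsto\mathsf{bit}_{f_i(x)}),\qquad \mathrm{Test}_i(f_i)=W(i,\mathsf{bit}_0,G_0)\,W(i,\mathsf{bit}_1,G_1),$$
where $G_c(x)=\mathsf{ok}$ if $f_i(x)=c$, and $G_c(x)=\mathsf{no}$ otherwise. For tuples $f=(f_1,\dots,f_k)$ and $f'=(f'_1,\dots,f'_k)$, viewed as points of $\{0,1\}^{kK}$, let
$$U(f,f')=\mathrm{Load}_1(f_1)\,\mathrm{Test}_1(f'_1)\cdots\mathrm{Load}_k(f_k)\,\mathrm{Test}_k(f'_k).$$
This word has the required length. The $i$th pair of factors takes $\mathsf{ok}$ to $\mathsf{ok}$ if $f_i(\xi_i)=f'_i(\xi_i)$, and to $\mathsf{no}$ otherwise. It also preserves $\mathsf{no}$. Hence the target accepts $U(f,f')$ exactly when $f_i(\xi_i)=f'_i(\xi_i)$ for all $i$.

If $M$ rejects some $U(f,f)$, choose that word. Then $M$ is wrong for every $\sigma_j$.

Otherwise, fix an accepting run of $M$ on each $U(f,f)$, and record its states at the $2k-1$ boundaries between factors. There are at most $2^{\gamma^2kK/2}$ possible records. Applying Fact 1 to a largest class of tuples with a common record, we find $f,f'$ that have the same record and agree in at most $\gamma kK$ positions. Choose $U(f,f')$.

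The nfa $M$ accepts this word: follow the run for $f$ on the Load factors and the run for $f'$ on the Test factors. Let $a_i$ be the fraction of $X$ on which $f_i$ and $f'_i$ agree. The fraction of pointer vectors for which the target accepts is
$$\prod_{i=1}^k a_i\le\Big(\frac1k\sum_{i=1}^k a_i\Big)^k\le\gamma^k .\qquad\square$$

### Measuring the learner's progress

Choose all $2r$ secrets independently and uniformly, and fix a number $P>0$. We analyze a run through an *observer*, who knows the learner's coins and is gradually told about the secrets. A stage is *closed* while neither of its secrets has been disclosed, *exposed* when only its password has, and *open* when both have. Initially all stages are closed. The observer has three operations, which it chooses using only the coins and what it has been told.

- It may expose a closed stage.
- It may open a stage. We call this a *free opening*.
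- It may *probe* a stage that is not open. To do so, it picks one undisclosed secret of the stage, names a set containing at most a $1/P$ fraction of the full range of that secret, and is told whether the secret lies in the set. A positive answer is a *hit*, and the stage is then opened. A negative answer is a *miss*. A stage is also opened as soon as it has had at least $P/2$ misses.

**Lemma 3.3.** Let $n\ge N$ and $m\ge\Lambda$, and fix a $(Q,\infty)$-learner and a teacher. Suppose an observer determines the answer to each query in turn, with at most one miss per query and at most $s$ free openings in any run. Then
$$s\ge r-\frac{12Q+6r}{P}.$$

*Proof.* Each piece of information restricts a single secret. So, given the coins and the observer's history, the consistent choices of secrets form a product set, and the conditional distribution on this set is uniform. A stage that is not open has had fewer than $P/2$ misses. Each of its undisclosed secrets is therefore uniform on more than half of its full range. In particular, every probe is a hit with conditional probability at most $2/P$.

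There are at most $Q$ misses and $r$ hits, hence at most $Q+r$ probes. The expected number of hits is thus at most $2(Q+r)/P$. At most $2Q/P$ stages are opened because of misses. So the number $Z$ of stages opened by probes satisfies $\mathbb E Z\le(4Q+2r)/P$.

The observer's final history and the coins determine the learner's output. Suppose stage $j$ is not open at the end, and condition further on all secrets except $\sigma_j$. By Fact 2(4), the output is correct for at most one value of $\sigma_j$. Its conditional probability of being correct is therefore at most $2/K^k\le1/4$. If $q$ is the probability that all stages end up open, then $1/2\le q+(1-q)/4$, so $q\ge1/3$.

When all stages are open, $Z\ge r-s$. Hence $r-s\le3\,\mathbb EZ$. □

**Lemma 3.4.** Let $0<\gamma<1$, $n\ge N$, $m\ge3kdA^{d-1}\Lambda$ and $P\le\min\{2^{h+g},\gamma^{-k}\}$. Every $(Q,2^{\gamma^2K/4})$-learner has a run in which at least $r-(12Q+6r)/P$ equivalence queries are immediately followed by a membership query. For (Equ)-learners, the assumption $P\le2^{h+g}$ is not needed.

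*Proof.* Fix a choice of the words in Lemma 3.2. On a hypothesis $M$, the teacher returns $u_j=u(M,j,\pi_j)$ for the least $j$ such that $u_j$ is a counterexample. If there is no such $j$, it returns the first counterexample in $\Sigma^{\le m}$ in a fixed order, or "yes" if there is none. We describe an observer for this teacher.

*Case 1: an equivalence query $M$.* The observer considers $j=1,2,\dots,r$ in order.

- If stage $j$ is open, the observer knows whether $u_j$ is a counterexample. It stops if so, and continues otherwise.
- If stage $j$ is not open, the observer exposes it if necessary, and so knows $u_j$. It probes $\sigma_j$ with the set of vectors for which $M$ labels $u_j$ correctly. This is allowed by Lemma 3.2. After a miss, the answer is $u_j$ and the observer stops. After a hit, the stage is open and the observer continues.

If the observer passes stage $r$, all stages are open, so it knows the target and the answer. A stage becomes exposed only when all earlier stages are open. Consequently at most one stage is exposed at any time.

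*Case 2: a membership query $x$.* If some stage is exposed, the observer opens it for free. It then simulates the target on $x$. By Fact 2(2), it can do so until the run reaches the entry state of a closed stage. If fewer than $h+\tau+g$ bits remain at that point, the answer is "no". Otherwise it probes the password of that stage with the single value proposed by the next bits. This is the only use of $P\le2^{h+g}$. After a miss, the answer is "no" by Fact 2(3). After a hit, the stage is open and the simulation continues.

In both cases a query causes at most one miss. No stage is exposed at the start or just after a membership query. So free openings occur only at membership queries that immediately follow an equivalence query, and at most one occurs at each. Now apply Lemma 3.3. □

**Proof of Theorem 3.1(a).** Choose the constants
$$\theta=\frac{\varepsilon}{40},\quad d=1+\Big\lceil\frac{b}{\theta\varepsilon}\Big\rceil,\quad c_0=\Big\lceil\frac{4d}{\theta\varepsilon}\Big\rceil,\quad \gamma=2^{-c_0},\quad \delta=\min\Big\{\frac{\theta}{60},\,\frac{\gamma^2}{2^{d+2}}\Big\}.$$
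All estimates below hold for sufficiently large $n$, uniformly over $Q$ and $m$ satisfying (1). From (1) we have
$$\varepsilon\log n\le\ell\le\log Q\le3\ell/\varepsilon,\qquad \theta n/\ell\ge60 .$$
Set
$$B=\big\lceil\max\{n^{\theta\varepsilon},\log Q\}\big\rceil,\qquad k=\Big\lceil\frac{\log Q}{c_0}\Big\rceil,\qquad g=\Big\lfloor\log\frac{\theta n}{2B}\Big\rfloor,$$
$$h=\lceil(1+2\theta)\ell\rceil,\qquad r=\Big\lfloor\frac{(1-8\theta)n}{\ell}\Big\rfloor .$$
Then $8\le B\le\delta n+1$ and $g,r\ge1$. Also
$$kd\le\tfrac{\theta\varepsilon}{4}\log Q+d\le\theta\ell .$$

*Number of states.* We have
$$\Lambda-4B\le2\log n+(1+2\theta)\ell+\log\ell+6\le2\log Q\le2B.$$
So $\Lambda\le6B$, and $9\Lambda+100\le\theta n$. Moreover $2^{g+1}B\le\theta n$ and $h+2kd+2\le(1+5\theta)\ell$. By (2),
$$N\le(1-8\theta)(1+5\theta)n+2\theta n\le n .$$

*Length of counterexamples.* Let $A$ be the largest positive integer with $18kdA^{d-1}B\le m$. It exists because $18kdB\le18\theta B\log Q\le36\theta m\le m$. It satisfies $A\le m^{1/(d-1)}\le n^{\theta\varepsilon}\le B$. Since $\Lambda\le 6B$, we get $3kdA^{d-1}\Lambda\le m$.

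*Size of hypotheses.* By maximality of $A$, we have $18kd\,(2A)^{d-1}B>m$. As $18kd\le\log Q$, this gives $K\ge m/(2^d\log Q)$. Hence $\gamma^2K/4\ge\delta m/\log Q$.

*Loss to probes.* Take $P=\min\{2^{h+g},\gamma^{-k}\}$. We have $\gamma^{-k}\ge Q$. We also have $B\le2^{\theta\ell+1}$, because $n^{\theta\varepsilon}\le2^{\theta\ell}$ and $\log Q\le3\ell/\varepsilon\le 2^{\theta\ell}$. Therefore
$$2^{h+g}\ge\frac{Q}{n^2}\,2^{2\theta\ell}\cdot\frac{\theta n}{4B}\ge\frac{\theta\,Q\,2^{\theta\ell}}{8n}.$$
It follows that $Q/P\le1+8n/(\theta2^{\theta\ell})=1+o(n/\ell)$. Using $r\le Q$ and $\theta n/\ell\ge60$, we obtain
$$r-\frac{12Q+6r}{P}\;\ge\;(1-9\theta)\frac n\ell-19\;\ge\;(1-10\theta)\frac n\ell+1. \tag{3}$$

All assumptions of Lemma 3.4 hold. A run that passes $s$ times from an equivalence query to a membership query has at least $2s-1$ alternations. So (3) gives $\#alt\ge(2-20\theta)n/\ell\ge(2-\varepsilon)n/\ell$. □

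For polynomial time, the theorem takes the following form.

**Theorem 3.5.** Every randomized polynomial time learner for dfa makes $\Omega(n/\log n)$ alternations on input $(n,n)$. More precisely, for fixed $c>2$, the minimum of $\#alt$ over all $(n^c,n^c)$-learners on this input is
$$\Big(\frac{2}{c-2}+o(1)\Big)\frac{n}{\log n},$$
and a deterministic polynomial time learner attains this estimate.

*Proof.* Apply Theorem 3.1 with $m=n$, $Q=\lfloor n^c\rfloor$ and arbitrarily small $\varepsilon$. For large $n$ we have $n^c\le2^{\delta n/\log Q}$. On input $(n,n)$, a polynomial time learner is an $(n^c,n^c)$-learner for some $c>2$. □

The same targets give the optimal exponent in Angluin's lower bound for equivalence queries alone. The family used in [3, 4] has only $2^{O(\sqrt n\log n)}$ members, so it cannot give this bound.

**Corollary 3.6.** For large $n$ and $m\ge n^4$, every (Equ)-learner whose hypotheses are nfa with at most $n^n$ states asks at least $n^{n/41}$ queries in the worst case. Conversely, $n^{2n}2^n$ queries with $n$-state dfa suffice.

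*Proof.* Take $r=h=g=1$, $d=3$, $A=B=\lfloor n/100\rfloor$, $k=\lfloor n/20\rfloor$, $\gamma=n^{-1/2}$ and $P=n^{k/2}$. Then $N\le0.7n+O(\log n)$ and $3kdA^2\Lambda\le n^4$. Also $\gamma^2K/4=\Omega(n^2)$, which exceeds $n\log n$. Lemma 3.4 gives $0\ge1-(12Q+6)/P$, so $Q\ge(P-6)/12\ge n^{n/41}$. For the converse, try every dfa on the state set $[n]$ with initial state 1. □

We end the section by showing that the limit on hypothesis size in Theorem 3.1(a) is optimal up to a factor $O(\log n)$ in the exponent. The proof uses the sampled majority vote of Bshouty, Cleve, Gavaldà, Kannan and Tamon [7].

**Proposition 3.7.** Under (1), and for large $n$, some deterministic (Equ)-learner asks at most $Q$ queries, each a dfa with $2^{O(m\log n/\log Q)}$ states.

*Proof.* Let $\beta=n^2/(4Q)$, and let $t$ be the least odd integer with $t\ge2(m+1)/\ell$. Consider the $n$-state dfa consistent with the answers so far. Call a label of a word *rare* if less than a $\beta$ fraction of these candidates give it that label. A word has at most one rare label.

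The majority of $t$ independent random candidates gives a fixed word its rare label with probability at most $2^t\beta^{t/2}=2^{-\ell t/2}\le2^{-(m+1)}$. So some choice of $t$ candidates has a majority that gives no word of $\Sigma^{\le m}$ a rare label. Ask this majority, as a product dfa with $n^t=2^{O(m\log n/\log Q)}$ states. Any counterexample eliminates at least a $\beta$ fraction of the candidates. The number of queries is therefore at most $1+\beta^{-1}\ln(n^{2n}2^n)\le Q$. □

## 4. The Sharp Trade-off Between Membership and Equivalence Queries

The learner of [4] asks about $n/h$ equivalence queries and $2^h\cdot\mathrm{poly}(n+m)$ membership queries. To match Section 3, we need the factor multiplying $2^h$ to be $O(n^2)$. We achieve this by combining the lookahead of [4] with the counterexample analysis of Rivest and Schapire [13].

**Theorem 4.1.** For every $h\ge1$ there is a deterministic learner that asks at most $1+(n-1)/h$ equivalence queries and at most $2^{h+1}n^2+n\lceil\log m\rceil$ membership queries. Its hypotheses are dfa with at most $n$ states, and its running time is polynomial in $n$, $m$ and $2^h$.

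*Proof.* Let $L$ be the target language. The learner keeps a prefix-closed set $S$ and a set $E$, both initially $\{\lambda\}$, and it only ever enlarges them. Put $row(x)=(L(xe))_{e\in E}$. It maintains $row(x)$ for all $x\in S\Sigma^{\le h}$ by membership queries, storing all answers. The rows of the members of $S$ will always be distinct. By the Myhill–Nerode theorem, this implies $|S|\le n$.

The learner repeatedly performs the first applicable step of Figure 1. When step 1 does not apply, the current hypothesis $M$ is defined as follows. Its states are the members of $S$, its initial state is $\lambda$, and its accepting states are those in $L$. The $a$-successor of $s$ is the member of $S$ whose row is $row(sa)$. Write $[x]$ for the state that $M$ reaches on $x$. Since $S$ is prefix-closed and its rows are distinct, $[s]=s$ for $s\in S$.

> 1. If some $sa\in S\Sigma$ has a row different from all rows of $S$, add $sa$ to $S$.
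> 2. If $L(sue)\ne L([su]e)$ for some $s\in S$, $u\in\Sigma^{\le h}$ and $e\in E$, call Split$(s,u,e)$.
> 3. If $M$ mislabels the most recent counterexample $x$, call Split$(\lambda,x,\lambda)$.
> 4. Ask $M$ as an equivalence query. On "yes", output $M$ and halt.
>
> **Figure 1.** The learner with lookahead $h$.

The procedure Split$(s,u,e)$ considers the bits
$$\alpha_i=L\big([su_1\cdots u_i]\;u_{i+1}\cdots u_{|u|}\,e\big),\qquad 0\le i\le|u|.$$
In both calls, $\alpha_0$ and $\alpha_{|u|}$ are known and different. Binary search finds $i$ with $\alpha_i\ne\alpha_{i+1}$. Let $t=[su_1\cdots u_i]$, $a=u_{i+1}$ and $e'=u_{i+2}\cdots u_{|u|}e$. The procedure adds $ta$ to $S$ and $e'$ to $E$. The suffix $e'$ separates $ta$ from $[ta]$, and the old suffixes separate $ta$ from all other members of $S$. So $ta$ is new and the rows remain distinct.

Each of steps 1–3 enlarges $S$, and $|E|\le|S|\le n$ throughout. The final table therefore has at most $2^{h+1}n^2$ entries. In step 2, every $\alpha_i$ is already in the table. Step 3 is performed fewer than $n$ times, and each binary search there costs at most $\lceil\log m\rceil$ queries. This gives the bound on membership queries. The next lemma gives the bound on equivalence queries, and the time bound follows. □

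**Lemma 4.2.** If $M$ and $M'$ are consecutive equivalence queries, with state sets $S\subseteq S'$, then $|S'|\ge|S|+h$.

*Proof.* In this proof, $[\cdot]$ and $row$ refer to the moment when $M$ was asked. Step 2 did not apply then, so
$$row(x)=row([x])\qquad\text{for all }x\in S\Sigma^{\le h}. \tag{4}$$
Suppose $|S'|<|S|+h$. Since $S'$ is prefix-closed, $S'\subseteq S\Sigma^{\le h-1}$.

Let $t'$ be the $a$-successor of $s'$ in $M'$. Both $s'a$ and $t'$ lie in $S\Sigma^{\le h}$. They have equal rows in the later table, and hence in the earlier one. By (4) and the distinctness of the rows of $S$, we get $[t']=[s'a]$. Thus the map $s'\mapsto[s']$ from $M'$ to $M$ preserves transitions. It preserves the initial state, and it preserves acceptance by (4) and $\lambda\in E$.

So $M$ and $M'$ accept the same language, and $M'$ mislabels the counterexample given for $M$. But then step 3 would have applied and $M'$ would not have been asked. □

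**Corollary 4.3.** In the setting of Theorem 3.1, the learner of Theorem 4.1 with $h=\lfloor\ell\rfloor-2$ is a $(Q,n)$-learner with
$$\#equ\le(1+\varepsilon/2)\,n/\ell\qquad\text{and}\qquad\#alt\le(2+\varepsilon)\,n/\ell .$$

*Proof.* For large $n$, the total number of queries is at most $Q/2+n\lceil\log m\rceil+n\le Q$. Since $h/\ell\to1$ and $n/\ell\ge1/\delta\ge2400/\varepsilon$, we have $1+n/h\le(1+\varepsilon/2)n/\ell$. Every alternation involves an equivalence query, and each equivalence query takes part in at most two alternations. □

This completes the proof of Theorem 3.1. The number of equivalence queries in Corollary 4.3 is also optimal, this time with no limit on hypothesis size.

**Theorem 4.4.** In the setting of Theorem 3.1, every $(Q,\infty)$-learner has $\#equ\ge(1-\varepsilon)\,n/\ell$.

*Proof.* Use the targets and the value of $P$ from the proof of Theorem 3.1(a). Let $C_j$ be the set of all commands with guard $\mathsf{ok}$ and stage $j$. By Fact 2(1), the labels on $C_j$ depend only on the secrets of stage $j$. Some word of $C_j$ is accepted, and every accepted word of $C_j$ carries the password $\pi_j$. Hence, for a given hypothesis $M$, there is at most one password for which $M$ can be correct on all of $C_j$.

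The teacher returns the first counterexample in a fixed order of $\Sigma^{\le m}$ that begins with the words of $C_1$, then those of $C_2$, and so on up to $C_r$.

The observer handles membership queries as in Lemma 3.4, and it never exposes a stage. On an equivalence query $M$, it considers $j=1,\dots,r$ in order.

- If stage $j$ is open, the observer knows the first counterexample in $C_j$, if there is one. It stops if there is, and continues otherwise.
- If stage $j$ is closed, the observer probes $\pi_j$ with the set of at most one password described above. After a hit, it proceeds as for an open stage. After a miss, $C_j$ must contain a counterexample. The observer opens stage $j$ for free, unless the miss has already opened it, and stops, since it now knows the answer.

If it passes stage $r$, it knows the whole target. Each query causes at most one miss, and there is at most one free opening per equivalence query and none otherwise. Lemma 3.3 and (3) give $\#equ\ge(1-10\theta)n/\ell\ge(1-\varepsilon)n/\ell$. □

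Letting $\varepsilon$ tend to 0 in Corollary 4.3 and Theorem 4.4, we obtain the constant in Proposition 1.2(2).

**Corollary 4.5.** Fix $c>2$ and $b\ge2$, and let $n\le m\le n^b$. Among learners that ask at most $n^c$ queries, the minimum of $\#equ$ is $\left(\frac1{c-2}+o(1)\right)n/\log n$.

## 5. Parallel Learning

A *parallel learner of width $p$* works in rounds. In each round it asks at most $p$ queries of either kind, all chosen before any of them is answered. Computation between rounds is free, and randomization is allowed as in Section 2. A lower bound on rounds is therefore also a lower bound on time for a CRCW PRAM with $p$ processors.

The parallel lower bound of [4, 6] is deduced from a count of equivalence queries. Counting alternations instead gives twice the constant of Theorem 4.4.

**Theorem 5.1.** In the setting of Theorem 3.1, suppose that $Q=pn$. Every parallel learner of width $p$ whose hypotheses are nfa with at most $2^{\delta m/\log Q}$ states needs at least
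$$(2-\varepsilon)\,\frac{n}{\log(p/n)}$$
rounds in the worst case.

*Proof.* Let $R$ be the worst-case number of rounds. If $R>n$, the bound holds. Otherwise, simulate the learner sequentially, with at most $pn=Q$ queries. In odd rounds ask the membership queries first, and in even rounds ask the equivalence queries first. The queries then form $R+1$ consecutive blocks, some possibly empty, each containing queries of one kind. So there are at most $R$ alternations. Since $\ell=\log(p/n)$, Theorem 3.1(a) gives the result. □

**Remark.** For polynomial $p$, the algorithm of [6] shows that the order $n/\log n$ cannot be raised, so it remains optimal among randomized algorithms with much larger hypotheses. We do not know whether the constant 2 in Theorem 5.1 is optimal.
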